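# How Informative Can an Algorithm Be? The Capacity of Posterior Agreement and the Price of Good Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior agreement ranks algorithms by the overlap of their output distributions on two noisy copies of an instance. The resulting information content has been measured for particular algorithms and computed for some Gibbs distributions. We determine its maximum over all algorithms. For memoryless sources on finite alphabets, the maximum is governed by a relaxation of Wyner's common information. For Gaussian instances with correlation $\rho$, an algorithm with $M$ outputs has information content at most $\rho\log M$, and the constant is sharp.

Our main result determines how good the solutions of a maximally informative algorithm can be. For symmetric problems with linear rewards, the threshold is set by the glass transition of the problem. In particular, suppose that every output of a MaxCut algorithm must achieve a fraction $r$ of the optimal gain over a random cut. Maximal information content is then attainable if and only if
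$$r\le\frac1{2P_*}\sqrt{\frac{1+\rho}2}\approx0.655\sqrt{\frac{1+\rho}2},$$
where $P_*$ is the Parisi constant. The converse rests on a dimension-free stability estimate for Gaussian hypercontractivity.

## 1 Introduction

> *When you know a thing, to hold that you know it; and when you do not know a thing, to allow that you do not know it; this is knowledge.* – Confucius

### 1.1 What Does Posterior Agreement Measure?

In the two-instance scenario, a hidden master instance is perturbed twice, independently, to give $X$ and $Y$. An algorithm $\mathscr A$ maps an instance to a posterior $\mathbb P(\cdot|X)$ on a set $\mathcal C$ of $M$ solutions. Let $\pi_c=\mathbb E\,\mathbb P(c|X)$ be the induced prior. The agreement and the information content are
$$k=\sum_{c:\,\pi_c>0}\frac{\mathbb P(c|X)\,\mathbb P(c|Y)}{\pi_c},\qquad I^{\mathscr A}=\mathbb E\log k .$$

This is the generalized posterior agreement of Bian (2019, Section 9.7.1). For a uniform prior it is the usual $M\sum_c\mathbb P(c|X)\mathbb P(c|Y)$. The division by $\pi_c$ prevents a constant algorithm from scoring $\log M$.

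If the two supports are disjoint with positive probability, then $I^{\mathscr A}=-\infty$. We therefore also use $I^{\mathscr A}_+=\mathbb E\max\{0,\log k\}$, which is at least $I^{\mathscr A}$.

### 1.2 Why Do We Need a Capacity?

Bian (2019, Chapters 8 and 9) compares greedy and semidefinite MaxCut algorithms by their information content, and proposes to search for more informative ones. His experiments also suggest that a better approximation ratio costs information, and Section 9.6 of the thesis suggests that this might be provable.

Both proposals need a benchmark. We ask: *what is the largest information content of any algorithm, and how good can the solutions of an algorithm that attains it be?*

### 1.3 Contributions and Structure

1. We characterize the largest information content for memoryless sources and for Gaussian instances (Section 3).
2. We show that the *expected* solution quality imposes asymptotically no restriction on it (Proposition 4).
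3. When *every* output must be good, we find the exact quality at which information starts to be lost (Theorem 6 and Corollary 9).
4. We characterize when a Gibbs posterior is maximally informative (Corollary 10).

Section 2 gives the background, and Section 5 discusses open problems. The longer proofs are in Section 6.

## 2 Background

### 2.1 Notation

Logarithms are natural, $L=\log M$, and $\mathcal I$ denotes mutual information. We write w.h.p. for "with probability tending to one". For a finite-valued variable $W$, put
$$J(W)=\mathcal I(W;X)+\mathcal I(W;Y)-\mathcal I(W;X,Y)=\mathcal I(X;Y)-\mathcal I(X;Y|W).$$

In the *Gaussian model*, $X$ and $Y$ are standard Gaussian vectors in $\mathbb R^m$ with coordinatewise correlation $\rho\in(0,1)$. This is the Gaussian edge weights model of the thesis, standardized and without truncation of negative weights. The number $\rho$ is the share of the variance that comes from the master graph. We write
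$$X=\kappa S+\bar\kappa D,\qquad Y=\kappa S-\bar\kappa D,\qquad \kappa=\sqrt{\tfrac{1+\rho}2},\quad\bar\kappa=\sqrt{\tfrac{1-\rho}2},$$
where $S$ and $D$ are independent standard Gaussian vectors.

### 2.2 Related Work on Validation of Algorithms

The framework originates in approximation set coding (Buhmann, 2010). It has been applied experimentally to spanning trees (Gronskiy and Buhmann, 2014) and to MaxCut (Bian et al., 2015). Buhmann et al. (2018) prove asymptotics of posterior agreement for the Gibbs posteriors of sparse minimum bisection and Lawler's quadratic assignment problem. These works optimize a temperature or a stopping time. We know of no earlier result that optimizes over all algorithms.

### 2.3 Related Work on Common Information and Gaussian Inequalities

The trade-off between $\mathcal I(W;X,Y)$ and $\mathcal I(X;Y|W)$ goes back to Wyner (1975) and is studied by Gastpar and Sula (2019). Yu and Tan (2022) survey the area, including the entropic form of hypercontractivity. Our Theorem 2 uses standard coding arguments from this literature.

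Bogdanov and Mossel (2011) use hypercontractivity to bound the probability that two parties extract the same string. For a uniform prior, their argument bounds $\mathbb Ek$ and yields $I^{\mathscr A}\le\frac{2\rho}{1+\rho}L$. We obtain the sharp constant from a fractional moment.

Our stability estimate uses Föllmer's drift, following Lehec (2013). The closest precedent is Eldan et al. (2020), who relate a small log-Sobolev deficit to mixtures of Gaussians. We also use the idea that planting is undetectable when the quenched and annealed free energies agree (Krzakala and Zdeborová, 2009).

## 3 Characterizations of the Largest Information Content

### 3.1 The Agreement Sample

Let $\mathcal E\subseteq\{k>0\}$ be an event determined by $(X,Y)$, and put $f_c=\mathbb P(c|\cdot)/\pi_c$. On $\mathcal E$, draw the *agreement sample* $W$ from
$$Q(c|X,Y)=\pi_cf_c(X)f_c(Y)/k.$$
Outside $\mathcal E$, let $W$ be a dummy symbol $*$.

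**Lemma 1.** $\mathbb E[\mathbf 1_{\mathcal E}\log k]\le J(W)+\log2$.

*Proof.* Set $f_*=\pi_*=1$. Then
$$\mathbf 1_{\mathcal E}\log k=\log f_W(X)+\log f_W(Y)-\log\frac{Q(W|X,Y)}{\pi_W}.$$
Each $f_w$ is a probability density with respect to the law of $X$. Non-negativity of relative entropy therefore gives $\mathbb E\log f_W(X)\le\mathcal I(W;X)$, and likewise for $Y$. The weights $\pi_w$ sum to $2$, so the last logarithm has mean at least $\mathcal I(W;X,Y)-\log2$. ∎

### 3.2 Memoryless Sources

Let $(X_i,Y_i)$, $i\le m$, be independent copies of an exchangeable pair on a finite alphabet. Define
$$C(R)=\mathcal I(X_1;Y_1)-\min\{\mathcal I(X_1;Y_1|V):\ \mathcal I(V;X_1,Y_1)\le R\},$$
where $V$ is finite-valued. The minimum exists by the usual cardinality bound.

**Theorem 2.** Let $R>0$. Over algorithms with at most $e^{mR}$ outputs, the suprema of $I^{\mathscr A}/m$ and of $I^{\mathscr A}_+/m$ both converge to $C(R)$.

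Wyner's common information is the smallest $R$ for which the minimum is zero. Thus information content can match mutual information, as in Section 9.2.4 of the thesis, precisely when the rate of the solution space is at least Wyner's common information.

### 3.3 Gaussian Instances

**Theorem 3.** In the Gaussian model, every algorithm satisfies $I^{\mathscr A}\le\rho L$. Moreover, for every event $\mathcal E$,
$$\mathbb E[\mathbf 1_{\mathcal E}\max\{0,\log k\}]\le\rho L\,\mathbb P(\mathcal E)+2.\tag{1}$$

*Proof.* The inequality of Nelson (1973) states that $\mathbb E f(X)g(Y)\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. With $\theta=1/(1+\rho)$, subadditivity of $z\mapsto z^\theta$ gives
$$\mathbb Ek^\theta\le\sum_c\pi_c^\theta\,\mathbb E\big[f_c(X)^\theta f_c(Y)^\theta\big]\le\sum_c\pi_c^\theta\le M^{1-\theta}=e^{\theta\rho L}.$$
Jensen's inequality gives the first claim. Markov's inequality gives $\mathbb P(\log k\ge\rho L+t)\le e^{-t/2}$, and integrating over $t\ge0$ gives (1). ∎

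**Proposition 4.** Let $\mathcal C$ be the $2^{n-1}$ cuts of the complete graph, and let $m=\binom n2$. There is a polynomial-time algorithm $\mathscr B$ with uniform prior and $I^{\mathscr B}=(\rho-o(1))L$. For any algorithm $\mathscr A$, the mixture $(1-\varepsilon)\mathscr A+\varepsilon\mathscr B$ has information content at least $I^{\mathscr B}-2\log(1/\varepsilon)$.

*Proof.* Split the $n-1$ bits of a cut into blocks of length between $\frac14\log_2n$ and $\frac12\log_2n$. A block with $N$ possible words receives $N$ edges of its own, one for each word $a$. There are enough edges when $n$ is large. Independently in each block, choose $a$ with probability proportional to $\exp(\kappa\sqrt{2\log N}\,X_a)$.

For the random energy model (Derrida, 1981), the ratio
$$\frac{1}{\log N}\,\mathbb E\log\sum_a\exp\big(b\sqrt{2\log N}\,X_a\big)$$
tends to $1+b^2$ for $0\le b\le1$ and to $2b$ for $b\ge1$. Since $X+Y=2\kappa S$ and $2\kappa^2\ge1$, a block contributes
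$$\big(1+4\kappa^2-2(1+\kappa^2)+o(1)\big)\log N=(\rho+o(1))\log N.$$

By symmetry, the prior of $\mathscr B$ and its agreement sample $W$ are uniform. If $\pi$ is the prior of the mixture, then
$$k_{\rm mix}\ge\varepsilon^2k_{\mathscr B}\,\mathbb E\big[1/(M\pi_W)\,\big|\,X,Y\big].$$
The second claim follows from Jensen's inequality and $\mathbb E[M\pi_W]=1$. ∎

A trade-off between quality and information therefore requires a guarantee on the whole support of the posterior, such as an approximation set provides.

## 4 Informative Algorithms with an Approximation Guarantee

### 4.1 Problem Statement

We work in the Gaussian model. Solution $c$ has reward $H_X(c)=\langle\mathbf a_c,X\rangle$, where the vectors $\mathbf a_c\in\mathbb R^m$ are distinct and $\|\mathbf a_c\|^2=L$. Put
$$\Psi_\beta(\mathbf z)=\log\sum_c\exp(\beta\langle\mathbf a_c,\mathbf z\rangle).$$

**Definition 5.** A sequence of such problems is *symmetric* if the following conditions hold.

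1. A finite group of orthogonal maps permutes the $\mathbf a_c$ transitively.
2. Within the span of these vectors, the stabilizer of $\mathbf a_c$ fixes only the multiples of $\mathbf a_c$.
3. We have $L\to\infty$ and $L=o(m)$, and $P(\beta)=\lim\mathbb E\Psi_\beta(X)/L$ exists for every $\beta\ge0$.

MaxCut with centered weights is an example, as is its analogue with parities of any fixed larger arity.

Jensen's inequality gives $P(\beta)\le1+\beta^2/2$. The *glass transition* and the *optimal reward* are
$$\beta_c=\sup\{\beta:\ P(b)=1+b^2/2\text{ for all }b\in[0,\beta]\},\qquad h_*=\lim\mathbb E\max_cH_X(c)/L.$$
The second limit exists and equals $\lim_{\beta\to\infty}P(\beta)/\beta$. Convexity and a union bound give $\beta_c\le h_*\le\sqrt2$. By Gaussian concentration, $\Psi_\beta(X)/L$ and $\max_cH_X(c)/L$ also converge in probability.

A sequence of algorithms has *quality* $h$ if, for each $\varepsilon>0$, w.h.p. every $c$ in the support of $\mathbb P(\cdot|X)$ satisfies $H_X(c)\ge(h-\varepsilon)L$. Let $F(h)$ be the supremum of $\limsup I_+^{\mathscr A}/L$ over such sequences. Running time is unrestricted.

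### 4.2 The Threshold

**Theorem 6.** For every symmetric problem and every $h>0$:

1. If $h\le\kappa\beta_c$, then $F(h)=\rho$.
2. If $\kappa\beta_c<h\le\kappa h_*$, then $\kappa^2h_*^2-1\le F(h)<\rho$.
3. If $h>\kappa h_*$, then $F(h)=0$.

**Proof sketch.** For the lower bound, we prune the approximation set by a random linear test, as strongly as possible while the two pruned sets still intersect.

For the upper bound, a solution with reward $hL$ in both instances has reward $hL/\kappa$ in $S$. If the algorithm is nearly maximally informative, this reward must behave like a signal planted in fresh noise. Since $S$ is pure noise, the signal must be undetectable, and this forces $h/\kappa\le\beta_c$. The next two statements make this precise.

**Lemma 7 (Stability of hypercontractivity).** Let $W$ be finite-valued. Put $\mathcal I=\mathcal I(W;X,Y)$ and $\Delta=\rho\mathcal I-J(W)$. Then $\Delta\ge0$. For every $\eta\in(0,1/4]$, there are a number $\ell\in[1-3\eta,1]$ and random vectors $U,Z,\xi$, defined jointly with $W$, such that:

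- $U+Z+\xi$ is standard Gaussian;
- $Z$ is standard Gaussian and independent of $(W,U)$;
- $\mathbb E[U|W]=\sqrt\ell\,\mathbb E[S|W]$;
- $\mathbb E\|\xi\|^2\le C\sqrt{\mathcal I\Delta}$, where $C$ depends only on $\rho$ and $\eta$.

The constant does not depend on $m$. This matters because the errors must be small compared with $L=o(m)$.

**Proposition 8.** Fix a symmetric problem and $x>\beta_c$. There is $\delta>0$ such that, for large $L$, every $W\in\mathcal C\cup\{*\}$ with $\mathbb EH_S(W)\ge xL$ satisfies
$$J(W)\le\rho\,\mathcal I(W;X,Y)-\delta L .$$
Here $*$ is given the reward of one fixed solution.

### 4.3 Application to MaxCut

Let $n$ be even, and give edge $ij$ the weight $\mu+\sigma X_{ij}$, with $\mu\ge0$ and $\sigma>0$ fixed. When $\mu>0$, even a random cut has approximation ratio $1-o(1)$. We therefore measure a cut by its *gain*, which is its weight minus half of the total weight.

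Call an algorithm *$r$-approximate* if w.h.p. every cut in its support has at least $r-o(1)$ times the maximal gain. Let $P_*\approx0.7632$ be the ground-state constant of the Sherrington–Kirkpatrick model.

**Corollary 9.** For $r>0$, the supremum of $\limsup I_+^{\mathscr A}/(n\log2)$ over $r$-approximate algorithms is as follows.

| Guarantee | Largest information content, in bits per vertex |
|---|---|
| $r\le\kappa/(2P_*)$ | exactly $\rho$ |
| $\kappa/(2P_*)<r\le\kappa$ | less than $\rho$, and at least $(1+\rho)P_*^2/\log2-1$ |
| $r>\kappa$ | zero |

For $\rho\ge0.2$ the middle lower bound is positive, so the information content jumps to zero at $r=\kappa$.

### 4.4 Is the Gibbs Posterior Optimal?

**Corollary 10.** For a symmetric problem, the posterior proportional to $\exp(\beta H_X(c))$ satisfies
$$I^{\mathscr A}/L\to1+P(2\kappa\beta)-2P(\beta).$$
This limit equals $\rho$ for some $\beta\ge0$ if and only if $\beta_c=\sqrt2$.

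The condition says that the problem has the free energy of the random energy model. In that case, tuning the temperature is asymptotically as good as searching over all algorithms. MaxCut with centered weights has $\beta_c=1/\sqrt{2\log2}$, so its Gibbs posterior is suboptimal at every temperature.

## 5 Discussions and Future Work

The trade-off suggested by Bian's experiments holds in a precise form. A guarantee on every output costs no information up to $\kappa\beta_c$, and it costs a constant fraction beyond that point. A guarantee in expectation costs asymptotically nothing. The latter fact also shows that a small part of a posterior can determine its score, which matters for any automated search guided by posterior agreement.

Three questions remain open.

- We do not determine $F$ between the two thresholds.
- Our algorithm for Theorem 6 takes exponential time. We do not know whether the MaxCut threshold can be attained in polynomial time.
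- Our algorithms use the names of the vertices. We do not know the capacity of algorithms that commute with relabelling.

## 6 Additional Proofs

### 6.1 Proof of Theorem 2

**Upper bound.** Apply Lemma 1 with $\mathcal E=\{k\ge1\}$. Let $T$ be independent and uniform on $\{1,\dots,m\}$, and put $V=(W,T,X_{<T},Y_{<T})$. The chain rule gives
$$m\,\mathcal I(V;X_T,Y_T)=\mathcal I(W;X,Y)\le mR+\log2,$$
$$\mathcal I(X;Y|W)=\sum_{i,j}\mathcal I(X_i;Y_j|W,X_{<i},Y_{<j})\ge m\,\mathcal I(X_T;Y_T|V).$$
Hence $I_+^{\mathscr A}\le mC(R+m^{-1}\log2)+\log2$. The function $C$ is concave by time sharing, so it is continuous at $R>0$.

**Lower bound.** Fix $V$ and $\varepsilon>0$ with $\mathcal I(V;X_1,Y_1)+\varepsilon<R$. We use the covering and joint typicality lemmas (El Gamal and Kim, 2011). They provide
$$N=\big\lceil e^{m(\mathcal I(V;X_1,Y_1)+\varepsilon)}\big\rceil$$
pairs of sets $(A_c,B_c)$ with two properties. First, w.h.p. $(X,Y)\in A_c\times B_c$ for some $c$. Second,
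$$\mathbb P(X\in A_c)\le\alpha_1:=e^{-m(\mathcal I(V;X_1)-\varepsilon)},\qquad\mathbb P(Y\in B_c)\le\alpha_2:=e^{-m(\mathcal I(V;Y_1)-\varepsilon)}.$$

On input $\mathbf z$, give output $c$ the mass
$$\frac1{mN}\Big(\frac{\mathbf 1_{A_c}(\mathbf z)}{\alpha_1}+\frac{\mathbf 1_{B_c}(\mathbf z)}{\alpha_2}\Big).$$
If these masses total more than $1/2$, reset them to zero. This has probability at most $4/m$. Then spread the remaining mass uniformly over the $N$ outputs.

We have $\pi_c\le3/N$ and $\mathbb P(c|\mathbf z)\ge1/(2N)$, so $k\ge1/12$ always. Also, w.h.p. $k\ge1/(3m^2N\alpha_1\alpha_2)$. Therefore
$$\liminf I^{\mathscr A}/m\ge\mathcal I(X_1;Y_1)-\mathcal I(X_1;Y_1|V)-3\varepsilon.$$
Continuity of $C$ completes the proof. ∎

### 6.2 Proof of Lemma 7

Let $\gamma$ be the standard Gaussian law and $\mathcal W_2$ the quadratic Wasserstein distance. For a law $\nu$ with smooth positive density, put $\mathrm{Fi}(\nu)=\int\|\nabla\log(d\nu/d\gamma)\|^2d\nu$. We use three published facts.

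**(F1)** (Föllmer's drift; see Lehec, 2013.) Let $B$ be a standard Brownian motion on $[0,1]$, and let $W$ depend on the path only through $B_1$. For $t<1$, put
$$g_w(t,\mathbf z)=\mathbb P(W=w|B_t=\mathbf z),\qquad u^B_t=\nabla\log g_W(t,B_t).$$
Then $u_t^B=\mathbb E[B_1-B_t|W,B_t]/(1-t)$. In the filtration generated by $W$ and $B$, the process $u^B$ is a martingale and $B_t-\int_0^tu^B_s\,ds$ is a Brownian motion. For $t\le1$,
$$\varphi_B(t):=\mathcal I(W;B_t)=\tfrac12\int_0^t\mathbb E\|u^B_s\|^2ds.$$
In particular, $\varphi_B$ is convex and $\varphi_B(0)=0$.

**(F2)** (Gross, 1975; Talagrand, 1996.) $\mathcal W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)\le\mathrm{Fi}(\nu)$.

**(F3)** (Otto and Villani, 2000; Cordero-Erausquin, 2002.) For laws with finite second moments,
$$\mathrm{KL}(\nu\|\gamma)\le\mathrm{KL}(\nu'\|\gamma)+\mathcal W_2(\nu,\nu')\sqrt{\mathrm{Fi}(\nu)}.$$

Using independent Brownian bridges, extend $(S,D)$ to a Brownian motion $(S_t,D_t)$ that ends at $(S,D)$. Put $X_t=\kappa S_t+\bar\kappa D_t$ and $Y_t=\kappa S_t-\bar\kappa D_t$. Fact (F1) applies to each of $(S,D)$, $S$, $X$ and $Y$. Write $(p_t,q_t)$ for the drift of $(S,D)$. The constants $C_i$ below depend only on $\rho$ and $\eta$.

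**Step I: the drift of $D$ is small.** By the tower property,
$$u^X_t=\mathbb E[\kappa p_t+\bar\kappa q_t|W,X_t],\qquad u^Y_t=\mathbb E[\kappa p_t-\bar\kappa q_t|W,Y_t].$$
Jensen's inequality and the parallelogram law give
$$\varphi_X'+\varphi_Y'\le\kappa^2\mathbb E\|p_t\|^2+\bar\kappa^2\mathbb E\|q_t\|^2=(1+\rho)\varphi_{(S,D)}'-\rho\,\mathbb E\|q_t\|^2.$$

Consider the function $\Delta(t)=(1+\rho)\varphi_{(S,D)}(t)-\varphi_X(t)-\varphi_Y(t)$. It runs from $0$ to $\Delta$, and its derivative is at least $\rho\,\mathbb E\|q_t\|^2$. Hence $0\le\Delta(t)\le\Delta\le2\mathcal I$. We can also fix $t\in[1-2\eta,1-\eta]$ with
$$\mathbb E\|q_t\|^2\le\Delta/(\rho\eta).\tag{2}$$

The second moment of a martingale is nondecreasing, and $\varphi_X(1),\varphi_Y(1)\le\mathcal I$. Therefore
$$\mathbb E\|u^X_t\|^2\le2\mathcal I/\eta,\qquad \mathbb E\|u^Y_t\|^2\le2\mathcal I/\eta.\tag{3}$$

**Step II: replace $D$ by independent noise.** Apply (F2) to the law of $D_t/\sqrt t$ given $(W,S_t)$. Its Fisher information has mean $t\,\mathbb E\|q_t\|^2$. We obtain a vector $D'\sim N(0,t\mathbf I)$, independent of $(W,S_t)$, with
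$$\mathbb E\|D_t-D'\|^2\le t^2\,\mathbb E\|q_t\|^2.$$

Put $X'=\kappa S_t+\bar\kappa D'$. By the Brownian bridge formula, $(W,\kappa X')$ has the law of $(W,S_{\kappa^2t})$. Thus $\mathcal I(W;X')=\varphi_S(\kappa^2t)$.

Apply (F3) to the laws of $X_t/\sqrt t$ and $X'/\sqrt t$ given $W$, and average over $W$. Both vectors are unconditionally standard Gaussian, so the averaged relative entropies are mutual informations. Cauchy–Schwarz, (2) and (3) give
$$\varphi_X(t)\le\varphi_S(\kappa^2t)+\sqrt{\mathbb E\|q_t\|^2\;\mathbb E\|u_t^X\|^2}\le\varphi_S(\kappa^2t)+C_1\sqrt{\mathcal I\Delta}.$$
The same bound holds for $Y$.

On the other hand,
$$2\kappa^2\varphi_S(t)\le(1+\rho)\varphi_{(S,D)}(t)\le\varphi_X(t)+\varphi_Y(t)+\Delta.$$
Since $\Delta\le\sqrt{2\mathcal I\Delta}$, we conclude that
$$\kappa^2\varphi_S(t)-\varphi_S(\kappa^2t)\le C_2\sqrt{\mathcal I\Delta}.\tag{4}$$

**Step III: the drift of $S$ is nearly constant.** The function $\chi(s)=s\varphi_S(t)/t-\varphi_S(s)$ is concave on $[0,t]$ and vanishes at both ends. As $\eta\le\kappa^2t$, concavity gives $(1-\kappa^2)\chi(\eta)\le\chi(\kappa^2t)$. The right side is the quantity bounded in (4).

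Write $u=u^S$. The martingale property and the inequality $\mathbb E\|u_\eta\|^2\ge2\varphi_S(\eta)/\eta$ give
$$\int_\eta^t\mathbb E\|u_s-u_\eta\|^2ds=2\varphi_S(t)-2\varphi_S(\eta)-(t-\eta)\mathbb E\|u_\eta\|^2\le\frac{2t}\eta\chi(\eta)\le C_3\sqrt{\mathcal I\Delta}.$$

Set $\ell=t-\eta$ and
$$U=\sqrt\ell\,u_\eta,\qquad Z=\frac1{\sqrt\ell}\Big(S_t-S_\eta-\int_\eta^tu_s\,ds\Big),\qquad\xi=\frac1{\sqrt\ell}\int_\eta^t(u_s-u_\eta)\,ds.$$
Their sum is $(S_t-S_\eta)/\sqrt\ell$, which is standard Gaussian. By (F1), $Z$ is standard Gaussian and independent of $(W,U)$. Also $\mathbb E[u_\eta|W]=u_0=\mathbb E[S|W]$. Finally, Cauchy–Schwarz gives $\mathbb E\|\xi\|^2\le C_3\sqrt{\mathcal I\Delta}$. ∎

### 6.3 Proof of Proposition 8

By the definition of $\beta_c$, there is $\beta\in(0,x)$ with
$$d:=1+\beta^2/2-P(\beta)>0.$$
Choose $\eta\le1/4$ with $x\sqrt{1-3\eta}\ge\beta$, and apply Lemma 7.

Put $\psi(\theta)=\mathbb E\Psi_\beta(\theta\mathbf a_c+Z)$. This function is convex, and by transitivity it does not depend on $c$. For uniformly random $c$, the vector $\beta\mathbf a_c+Z$ has density $\exp(\Psi_\beta-L-\beta^2L/2)$ with respect to $\gamma$. Its relative entropy is non-negative, so
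$$\psi(\beta)\ge(1+\beta^2/2)L\ge\psi(0).$$
By convexity, $\psi(\theta)\ge(1+\beta^2/2)L$ for all $\theta\ge\beta$.

The function $\mathbf z\mapsto\mathbb E\Psi_\beta(\mathbf z+Z)$ is convex and invariant under the group. It depends only on the projection of $\mathbf z$ onto the span of the reward vectors. By condition 2 of Definition 5, averaging this projection over the stabilizer of $\mathbf a_c$ gives $\langle\mathbf a_c,\mathbf z\rangle\mathbf a_c/L$. Therefore
$$\mathbb E\Psi_\beta(\mathbf z+Z)\ge\psi(\langle\mathbf a_c,\mathbf z\rangle/L)\qquad\text{for all }\mathbf z\text{ and }c.$$

Apply this conditionally on $(W,U)$, and use Jensen's inequality:
$$\mathbb E\Psi_\beta(U+Z)\ge\psi\big(\sqrt\ell\,\mathbb EH_S(W)/L\big)\ge(1+\beta^2/2)L.$$

In contrast, $\mathbb E\Psi_\beta(U+Z+\xi)=(P(\beta)+o(1))L$, because the argument is standard Gaussian. The function $\Psi_\beta$ is $\beta\sqrt L$-Lipschitz, so
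$$\mathbb E\|\xi\|^2\ge(d^2/\beta^2-o(1))L.$$
Together with $\mathbb E\|\xi\|^2\le C\sqrt{\mathcal I\Delta}$ and $\mathcal I\le L+1$, this gives $\Delta\ge\delta L$. The constant $\delta>0$ depends only on $\rho$, $x$ and $P$. ∎

### 6.4 Proof of Theorem 6

**Upper bounds.** Theorem 3 gives $F\le\rho$. Take algorithms of quality $h$. Let $\mathcal G$ be the event that both posteriors contain only solutions of reward at least $(h-\varepsilon)L$ in their respective instances. Then $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, every common solution satisfies
$$H_S(c)=\frac{H_X(c)+H_Y(c)}{2\kappa}\ge\frac{h-\varepsilon}\kappa L.\tag{5}$$

If $h>\kappa h_*$ and $\varepsilon$ is small, then w.h.p. no such solution exists. Thus $k=0$ w.h.p., and (1) gives $I_+^{\mathscr A}=o(L)$.

Now let $h>\kappa\beta_c$. Choose $\varepsilon$ and $x$ with
$$\beta_c<x<(1-\varepsilon)(h-\varepsilon)/\kappa,$$
and put $\mathcal E=\mathcal G\cap\{k\ge1\}$. By (1), $I_+^{\mathscr A}=\mathbb E[\mathbf 1_{\mathcal E}\log k]+o(L)$. There are two cases.

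- If $\mathbb P(\mathcal E)<1-\varepsilon$, then (1) gives $I_+^{\mathscr A}\le(1-\varepsilon)\rho L+o(L)$.
- Otherwise, (5) gives $\mathbb EH_S(W)\ge xL$ for large $L$, since the dummy symbol contributes at least $-\sqrt L$. Lemma 1 and Proposition 8 then give $I_+^{\mathscr A}\le(\rho-\delta)L+o(L)$.

Neither $\varepsilon$ nor $\delta$ depends on the algorithms, so $F(h)<\rho$.

**Counting good solutions.** For $0<x<\beta_c$, we claim that w.h.p.
$$\#\{c:H_S(c)\ge xL\}\ge e^{(1-x^2/2-o(1))L}.\tag{6}$$

Take $\beta=x+s$, where $s>0$ and $\beta+s<\beta_c$. The Gibbs measure of $S$ at $\beta$ gives the set $\{\pm(H_S-\beta L)>sL\}$ mass at most
$$\exp\big(\Psi_{\beta\pm s}(S)-\Psi_\beta(S)\mp s\beta L-s^2L\big).$$
W.h.p. this equals $e^{-(s^2/2-o(1))L}$ for both signs. So at least half of the partition function comes from rewards in $[xL,(\beta+s)L]$. The number of such solutions is at least $\frac12\exp(\Psi_\beta(S)-\beta(\beta+s)L)$. Letting $s\downarrow0$ proves (6).

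**The algorithm.** Fix $0<x<\beta_c$ and $y>0$ with $x^2+y^2<2$. Fix also $0<h'<\kappa x$ and $0<b<\kappa y$. For each $c$, choose a unit vector $\mathbf v_c$ orthogonal to $\mathbf a_c$. Put
$$\alpha=e^{-(h'^2+b^2)L/2},\qquad K=LM\alpha.$$

> **Algorithm 1: Pruned approximation set**
>
> 1. Form $\Lambda(X)=\{c:\ H_X(c)\ge h'L,\ \langle\mathbf v_c,X\rangle\ge b\sqrt L\}$.
> 2. If $|\Lambda(X)|\le K$, give each of its elements mass $1/K$.
> 3. Put all remaining mass on the maximizer of $H_X$.

The algorithm has quality $h'$, because $h'\le h_*$. The two tests in line 1 are independent, so $\mathbb P(c\in\Lambda(X))\le\alpha$. By Markov's inequality, $|\Lambda(X)|\le K$ w.h.p.

The maximizer is almost surely unique, and it is uniform by transitivity. Hence $\pi_c\le\alpha/K+1/M=(1+1/L)/M$. If the two lists intersect w.h.p., it follows that w.h.p.
$$\log k\ge\log\frac M{2K^2}=(h'^2+b^2-1-o(1))L.\tag{7}$$

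**The lists intersect.** Draw each $\mathbf v_c$ independently and uniformly from the unit sphere of $\mathbf a_c^\perp$. W.h.p., $\|S\|^2=(1+o(1))m$ and $\max_c|H_S(c)|\le2L$. Since $L=o(m)$, the projection of $S$ onto each $\mathbf a_c^\perp$ then has squared norm $(1+o(1))m$.

Given such an $S$, the events $\langle\mathbf v_c,S\rangle\ge y\sqrt L$ are independent. Each has probability at least $e^{-(y^2/2+o(1))L}$, as one sees by writing $\mathbf v_c$ as a normalized Gaussian vector. By (6) and $x^2+y^2<2$, w.h.p. some $c$ satisfies
$$H_S(c)\ge xL\quad\text{and}\quad\langle\mathbf v_c,S\rangle\ge y\sqrt L.$$

Select such a $c$ without looking at $D$. Then $H_D(c)/\sqrt L$ and $\langle\mathbf v_c,D\rangle$ are standard Gaussian. As $h'<\kappa x$ and $b<\kappa y$, w.h.p. $c\in\Lambda(X)\cap\Lambda(Y)$. By averaging, some fixed choice of the vectors $\mathbf v_c$ has the same property.

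Now let $h'\uparrow\kappa\beta_c$ and $h'^2+b^2\uparrow2\kappa^2$ along a diagonal sequence. By (7), the resulting algorithms have quality $\kappa\beta_c$ and rate $2\kappa^2-1=\rho$. This proves part 1.

For the lower bound in part 2, take any $0<h'<\kappa h_*$, omit the second test, and put $b=0$ in $\alpha$. The maximizer of $H_S$ lies in both lists w.h.p., so (7) gives the rate $h'^2-1$. Let $h'\uparrow\kappa h_*$ along a diagonal sequence. ∎

### 6.5 Proof of Corollary 9

Represent cuts by $c\in\{\pm1\}^n$ up to sign, and take
$$\mathbf a_c=-\sqrt{2\log2/n}\,(c_ic_j)_{i<j}.$$
Then $\|\mathbf a_c\|^2=(n-1)\log2=L$. Vertex permutations and sign changes at vertices act transitively on these vectors. The stabilizer of the trivial cut contains all vertex permutations, which fix only constant vectors. Thus conditions 1 and 2 of Definition 5 hold.

The reward is $\sqrt{2\log2}$ times the Sherrington–Kirkpatrick Hamiltonian. The free energy per vertex of that model converges (Guerra and Toninelli, 2002). At inverse temperature $b$, the limit equals $\log2+b^2/4$ for $b\le1$ (Aizenman et al., 1987) and is strictly smaller for $b>1$ (Comets, 1996). Consequently
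$$\beta_c=\frac1{\sqrt{2\log2}},\qquad h_*=P_*\sqrt{\frac2{\log2}},\qquad\frac{\beta_c}{h_*}=\frac1{2P_*}.$$

Restricting to bisections changes neither $P$ nor $h_*$. Indeed, by transitivity the Gibbs mass of the bisections has mean at least $1/(n+1)$. It is therefore at least $1/(2n+2)$ with probability at least $1/(2n+2)$. Both log-partition functions are $O(\sqrt n)$-Lipschitz, so Gaussian concentration shows that their means differ by $o(n)$.

The gain of a cut equals
$$\frac\sigma2\sqrt{\frac n{2\log2}}\,H_X(c)+\frac\mu4\Big(n-\big(\textstyle\sum_ic_i\big)^2\Big).$$
The second term is at most $\mu n/4=o(n^{3/2})$, with equality for bisections. So an $r$-approximate algorithm has quality $rh_*$, and the upper bounds of Theorem 6 apply.

The lower bounds did not use condition 2 of Definition 5. They therefore apply to the set of bisections, after rescaling the rewards by $1+o(1)$. On bisections, quality $rh_*$ implies that the algorithm is $r$-approximate. ∎

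### 6.6 Proof of Corollary 10

The prior is uniform by transitivity. With $b=2\kappa\beta$, we have
$$\log k=L+\Psi_b(S)-\Psi_\beta(X)-\Psi_\beta(Y),$$
which gives the limit. Convexity of $P$ also gives
$$P(b)\ge1+\beta_cb-\beta_c^2/2\qquad\text{for all }b\ge0.\tag{8}$$

Suppose that $\beta_c=\sqrt2$. Since $P(b)/b$ is nonincreasing, (8) implies $P(b)=\sqrt2\,b$ for $b\ge\sqrt2$. At $\beta=\sqrt2\kappa$, the limit is $1+4\kappa^2-2(1+\kappa^2)=\rho$.

Suppose that $\beta_c<\sqrt2$, and apply Lemma 1 with $\mathcal E$ the whole space. The agreement sample follows the Gibbs measure of $S$ at inverse temperature $b$.

If $\limsup\mathbb EH_S(W)/L>\beta_c$, then Proposition 8 shows that the limit is below $\rho$. Otherwise, (8) gives
$$\mathcal I(W;X,Y)=L+b\,\mathbb EH_S(W)-\mathbb E\Psi_b(S)\le(\beta_c^2/2+o(1))L.$$
Since $\Delta\ge0$ in Lemma 7, the limit is then at most $\rho\beta_c^2/2<\rho$. ∎
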